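\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\rmI}{\mathbf{I}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[Lipschitz transport maps from uniform Poincar\'e inequalities]{Lipschitz Transport Maps from Uniform Poincar\'e Inequalities via Kadison--Singer Paving}
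\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Lipschitz image of a Gaussian measure satisfies a Poincar\'e inequality. We prove a dimension-free converse for a class of spin systems whose interactions need not be of finite range, or even summable. The potential is a sum of convex single-site terms and an interaction with bounded Hessian, and it is convex at infinity in an $\ell^1$ sense. The interaction obeys a paving condition. This condition holds when the absolute couplings have bounded row sums. By the Marcus--Spielman--Srivastava theorem, it also holds for quadratic interactions with uniformly square-summable rows, including every convolution that is bounded on $\ell^2$. If all conditional measures satisfy a Poincar\'e inequality with a common constant, then a bounded number of conditional F\"ollmer flows transport the standard Gaussian measure onto the target with a dimension-free Lipschitz constant. Under the same hypotheses, the Lipschitz constant of a single F\"ollmer flow can be exponential in the dimension.
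\end{abstract}

\keywords{Lipschitz transport maps, functional inequalities, F\"ollmer flow, spin systems, paving.}

\maketitle

\section{Introduction}

Dimension-free functional inequalities govern concentration of measure and the convergence of sampling algorithms. They form a hierarchy. Gaussian isoperimetry implies the log-Sobolev inequality, which implies the Poincar\'e inequality. All three hold for a measure $\nu$ on $\R^d$ that is the image of the standard Gaussian measure $\gamma_d$ under a Lipschitz map. Such a map also gives Banach-valued concentration and lower bounds on all eigenvalues of the Langevin generator \cite{Pisier,Milman}.

Caffarelli's contraction theorem \cite{Caffarelli} provides a Lipschitz map when $\nu$ is strongly log-concave. Maps built from the heat flow \cite{OV,KM,MS} reach further. Dai, Gao, Huang, Jiao, Kang and Liu \cite{Dai} put this construction on the unit time interval and call it the F\"ollmer flow. They prove Lipschitz bounds for semi-log-concave measures of bounded support and for Gaussian mixtures. They close by asking for minimal assumptions on the target, and they suggest convexity at infinity as a next step.

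A system of many interacting variables is usually convex at infinity only coordinate by coordinate. A typical example is
\begin{equation}\label{eq:model}
\nu(\diff x)\propto\exp\Big(-\sum_{i=1}^d (x_i^2-1)^2-\frac12\langle Ax,x\rangle\Big)\diff x,\qquad \op{A}\le\beta .
\end{equation}
Such a measure may exhibit phase coexistence, which rules out any dimension-free Lipschitz map. The classical way to exclude this is to require one Poincar\'e constant for all volumes and all boundary conditions. Our goal is to decide whether that requirement already produces a Lipschitz map.

In this work, we show that it does for a large class of interactions (Theorem \ref{thm:main}). Within this class, the uniform Poincar\'e inequality is equivalent to the existence of uniformly Lipschitz maps onto all conditional measures (Theorem \ref{thm:equiv}). No lattice, Markov property, sign condition or rate of decay is assumed. For \eqref{eq:model} it is enough that the rows of $A$ be square-summable uniformly. For a translation-invariant interaction on $\mathbb Z^D$ this follows from boundedness on $\ell^2$ alone.

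The F\"ollmer flow itself does not give the map (Theorem \ref{thm:single}). We split the coordinates into a bounded number of classes and generate one class at a time by a conditional F\"ollmer flow. For this to work, the coordinates in each class must be weakly dependent after the later classes are integrated out, whatever the values of the earlier ones. There is no distance with which to separate coordinates. Instead we introduce a paving property of sets of matrices that is stable under products. The solution of the Kadison--Singer problem \cite{MSS} supplies this property for the interaction. The Poincar\'e inequality then transfers it to all conditional covariance matrices at once.

\subsection{Related work}
Lipschitz maps are known for log-Lipschitz and H\"older perturbations of strongly or weakly log-concave measures \cite{FMS,BP,CE,Steph}. For log-Lipschitz perturbations of the Gaussian measure, the optimal transport map is also Lipschitz \cite{Gwozdz}. These bounds involve a Euclidean Lipschitz or H\"older norm of the whole perturbation, which grows with $d$ in \eqref{eq:model}. For field theories, Shenfeld \cite{Shenfeld} obtains Lipschitz maps from the multiscale Bakry--\'Emery criterion; see also \cite{BBD}. Like \cite{MS,Dai}, this approach needs covariance bounds for all Gaussian tilts along the flow. That condition is sufficient, but Theorem \ref{thm:single} shows that for the F\"ollmer flow it is not necessary.

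The closest published equivalences do not involve transport. Stroock and Zegarli\'nski \cite{SZ} show that uniform Poincar\'e and log-Sobolev inequalities are equivalent for compact spins with finite-range interactions on $\mathbb Z^D$. Yoshida \cite{Yoshida} treats unbounded spins. Henderson and Menz \cite{HM} allow unbounded spins with quadratic interactions of order $|i-j|^{-2D-\alpha}$, $\alpha>0$. For single-site potentials whose second derivative tends to infinity, Corollary \ref{cor:lattice} replaces this decay condition by boundedness on $\ell^2$ and adds Lipschitz transport to the list of equivalent properties.

Several ideas in the proof come from earlier work. Splitting a covariance into a short-time and a long-time part is the usual route from a spectral gap to decay of correlations \cite{SZ,Yoshida}. Our product lemma takes the place of finite speed of propagation in that argument. The principle that decimation of a strongly mixing lattice system leads to weak coupling appears in \cite{MO}. We use the Poincar\'e criterion of Helffer and Ledoux for weakly coupled systems \cite{Helffer,Ledoux}. Conditional F\"ollmer flows were introduced in \cite{Chang}, and factorizations into well-behaved conditional laws are used for generative modeling in \cite{Guth}. The reduction to additive test functions adapts the local-to-global method of spectral independence \cite{ALO,CLV}. The example in Theorem \ref{thm:single} is modeled on Gibbs--non-Gibbs transitions \cite{EFHR}.

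\subsection{Notations}
Let $[d]:=\{1,\dots,d\}$. The Euclidean and $\ell^1$ norms are $|x|$ and $|x|_1$, and $\op{M}$ is the operator norm. The matrix $\off(M)$ is $M$ with its diagonal replaced by zero. For $S\subseteq[d]$, we write $P_S$ for the coordinate projection, identify $\R^S$ with its range, and set $x_S:=P_Sx$ and $\nabla_S:=P_S\nabla$. For vector-valued $F$ and $G$, the matrix $\Cov_\mu(F,G)$ has entries $\Cov_\mu(F_i,G_j)$.

The Poincar\'e constant $\CP(\mu)$ is the least $C$ such that $\Var_\mu(f)\le C\,\E_\mu|\nabla f|^2$ for all Lipschitz $f$. In particular,
\begin{equation}\label{eq:cov-lip}
|\Cov_\mu(f,g)|\le \CP(\mu)\,\Lip(f)\,\Lip(g).
\end{equation}
Let $\nu(\diff x)=e^{-U(x)}\diff x$ be a probability measure on $\R^d$. Its \emph{conditional measures} are the probability measures
\[
\nu_\Lambda^y(\diff x_\Lambda)\propto e^{-U(x_\Lambda,y)}\diff x_\Lambda,\qquad \emptyset\ne\Lambda\subseteq[d],\quad y\in\R^{\Lambda^c}.
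\]
They include $\nu$ itself. A function on $\R^d$ is integrated against $\nu_\Lambda^y$ by setting $x_{\Lambda^c}=y$. The \emph{uniform Poincar\'e constant} is
\[
\CP^*(\nu):=\sup_{\Lambda,y}\CP(\nu^y_\Lambda).
\]

\section{Main results}

We begin with the paving property. A \emph{pattern of degree $k$} is a set $E\subseteq[d]\times[d]$ with at most $k$ elements in each row and in each column.

\begin{definition}\label{def:pav}
Let $\kk:(0,1]\to\mathbb N$. A set $\mathcal M$ of $d\times d$ matrices is \emph{strongly pavable with modulus $\kk$} if the following holds for every $\eps\in(0,1]$. There are a pattern $E$ of degree $\kk(\eps)$ and a partition $\mathcal S$ of $[d]$ into at most $\kk(\eps)$ classes such that each $M\in\mathcal M$ admits a matrix $\widetilde M$, supported in $E$, with
\[
\op{(M-\widetilde M)P_S}\le\eps,\qquad\forall S\in\mathcal S .
\]
\end{definition}

The matrix $M-\widetilde M$ need not be small. Only its restriction to each class of columns has to be. We impose three assumptions on the probability measure $\nu(\diff x)=e^{-U(x)}\diff x$.

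\begin{assumption}\label{as:1}
$U(x)=\sum_{i=1}^d\psi_i(x_i)+H(x)$, where each $\psi_i\in C^2(\R)$ is convex, $H\in C^2(\R^d)$, and $\op{\nabla^2H}\le\beta$ everywhere for some $\beta\ge1$.
\end{assumption}

\begin{assumption}\label{as:2}
There are $\kappa>0$ and $\ell\ge0$ such that
\[
\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge\kappa|x-y|^2-\ell\,|x-y|_1,\qquad\forall x,y\in\R^d .
\]
\end{assumption}

\begin{assumption}\label{as:3}
The set $\{\nabla^2H(x):x\in\R^d\}$ is strongly pavable with modulus $\kk$.
\end{assumption}

All three assumptions pass to the conditional measures with the same parameters. Assumption \ref{as:2} is convexity at infinity with an $\ell^1$ error term. It holds if $U$ is a $\kappa$-strongly convex function plus a function whose partial derivatives are bounded by $\ell/2$. Under Assumption \ref{as:1}, it also holds if
\begin{equation}\label{eq:superquad}
\psi_i''\ge\beta+\kappa\ \text{ outside }[-R,R]\ \text{ for all }i,\qquad\text{with }\ell=2R(\beta+\kappa).
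\end{equation}
The next result gives the main cases of Assumption \ref{as:3}. Let $\omega$ be a function with $\omega(\delta)\to0$ as $\delta\to0$. We say that a matrix $A$ \emph{has tail $\omega$} if
\[
\sum_{i:\,|A_{ij}|\le\delta}A_{ij}^2\le\omega(\delta)^2,\qquad\forall j\in[d],\ \forall\delta>0 .
\]

\begin{proposition}[Admissible interactions]\label{prop:examples}
In each case below, Assumption \ref{as:3} holds with a modulus that depends only on $\beta$ and $\omega$.
\begin{itemize}
\item[(i)] $|\partial_i\partial_jH|\le J_{ij}$ for a symmetric matrix $J$ with row sums at most $\beta$.
\item[(ii)] $H(x)=\frac12\langle Ax,x\rangle$, where $A$ is symmetric, $\op{A}\le\beta$, and $A$ has tail $\omega$.
\item[(iii)] $H(x)=\sum_{j=1}^d\phi_j((Ax)_j)$, where $|\phi_j''|\le1$, $\op{A}^2\le\beta$, and both $A$ and $A^\top$ have tail $\omega$.
\end{itemize}
\end{proposition}

Case (i) contains many-body interactions on arbitrary graphs of bounded degree, summable long-range interactions, and mean-field interactions $d^{-1}\sum_{i,j}W(x_i,x_j)$ with $\nabla^2W$ bounded. In cases (ii) and (iii), the absolute row sums may diverge with $d$. Sums of boundedly many such interactions are admissible by Lemma \ref{lem:algebra}.

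We now define the transport map.

\begin{definition}[\cite{Dai,Chang}]\label{def:flow}
Let $(\mu^y)_y$ be a family of probability measures on $\R^m$. For $t\in[0,1)$ and $z\in\R^m$, set
\[
p^y_{t,z}(\diff x)\propto\exp\Big(-\frac{|z-tx|^2}{2(1-t^2)}\Big)\mu^y(\diff x),\qquad
V(t,z,y):=\frac{\E_{p^y_{t,z}}[x]-tz}{1-t^2}.
\]
The \emph{conditional F\"ollmer flow} $X_t(z,y)$ is the solution of
\begin{equation}\label{eq:ode}
\frac{\diff X_t}{\diff t}=V(t,X_t,y),\qquad X_0=z,
\end{equation}
and $X_1:=\lim_{t\uparrow1}X_t$. When there is no parameter $y$, this is the F\"ollmer flow.
\end{definition}

Let $S_1,\dots,S_k$ be a partition of $[d]$, and put $S_{<l}:=S_1\cup\dots\cup S_{l-1}$. Let $X^{(l)}_t$ be the conditional F\"ollmer flow for the law of $x_{S_l}$ given $x_{S_{<l}}$ under $\nu$. Define $x=T(z)$ recursively by
\begin{equation}\label{eq:T}
x_{S_l}:=X^{(l)}_1\big(z_{S_l},x_{S_{<l}}\big),\qquad l=1,\dots,k .
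\end{equation}

\begin{theorem}[Lipschitz mapping]\label{thm:main}
Let Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3} hold, and let $\CP^*(\nu)\le C$. There are constants $k$ and $L$, depending only on $(\beta,\kappa,\ell,\kk,C)$, and a partition of $[d]$ into at most $k$ classes such that the map \eqref{eq:T} is well defined and
\[
\gamma_d\circ T^{-1}=\nu,\qquad\Lip(T)\le L .
\]
If moreover $\nabla^2U\preceq\beta'\rmI_d$ for some $\beta'\ge1$, then $T$ is a bijection of $\R^d$ and $\Lip(T^{-1})\le L\sqrt{\beta'}$.
\end{theorem}

We call $H$ a \emph{pair interaction} if it is a sum of $C^2$ functions of at most two coordinates each. An \emph{additive function} is a Lipschitz function of the form $\sum_if_i(x_i)$ with $f_i\in C^1(\R)$.

\begin{theorem}[Equivalence]\label{thm:equiv}
Consider a family of measures, in arbitrary dimensions, that satisfy Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3} with common $(\beta,\kappa,\ell,\kk)$. Let $\mathcal F$ be the set of all their conditional measures. The following are equivalent.
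\begin{itemize}
\item[(i)] The measures in $\mathcal F$ satisfy a Poincar\'e inequality with a common constant.
\item[(ii)] They satisfy a log-Sobolev inequality with a common constant.
\item[(iii)] Each is a Lipschitz image of the standard Gaussian measure of the same dimension, with a common Lipschitz constant.
\end{itemize}
For pair interactions, these are also equivalent to the following.
\begin{itemize}
\item[(iv)] The measures in $\mathcal F$ satisfy a Poincar\'e inequality for additive functions with a common constant.
\end{itemize}
\end{theorem}

The partition in Theorem \ref{thm:main} cannot be omitted.

\begin{theorem}[Failure of a single flow]\label{thm:single}
There are measures $\nu_d$ on $\R^d$, $d\ge1$, that satisfy all hypotheses of Theorem \ref{thm:main}, including $\nabla^2U\preceq\beta'\rmI_d$, with parameters independent of $d$, and whose F\"ollmer flow maps satisfy $\Lip(X_1)\ge e^{cd}$ for some $c>0$ and all large $d$.
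\end{theorem}

\begin{remark}\label{rem:threshold}
The proof of Theorem \ref{thm:main} uses Assumption \ref{as:3} at finitely many values of $\eps$, all determined by $(\beta,\kappa,\ell,\kk,C)$. So it suffices to have Definition \ref{def:pav} for $\eps\ge\eps_0$, where $\eps_0>0$ depends only on these parameters. Take $\kk(\eps)=\lceil4\beta^2/\eps^2\rceil$ and the empty pattern. By Lemma \ref{lem:mss}, the theorem then allows every quadratic interaction with $\op{A}\le\beta$ whose columns have length at most $\eps_0/2$. An example is the Hopfield interaction with $\alpha d$ orthogonal patterns, for small $\alpha>0$ independent of $d$. The Sherrington--Kirkpatrick interaction is not covered, except at small coupling.
\end{remark}

\section{The conditional F\"ollmer flow and its well-posedness}\label{sec:flow}

This section states the three ingredients of Theorem \ref{thm:main} and combines them. The ingredients are proved in the appendix.

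\subsection{One conditional flow}
The first ingredient is a version with parameters of the estimates in \cite{MS,Dai}. As in \cite{Dai}, the lower bound comes from the Cram\'er--Rao inequality.

\begin{proposition}[Well-posedness]\label{prop:flow}
Let $\mu^y(\diff x)\propto e^{-W(x,y)}\diff x$ on $\R^m$, where $y\in\R^n$ and $W(x,y)=W_0(x)+G(x,y)$. Assume that $W_0$ and $G$ are $C^2$, that $W_0$ is convex, and that $\op{\nabla^2G}\le B$. Assume that $W$ grows at least quadratically in $x$, locally uniformly in $y$. Suppose that $\CP(p^y_{t,z})\le1/\lambda$ for all $t,z,y$, and set $\Theta:=(1+B)\big(1+(1+B)/\lambda\big)$.

Then \eqref{eq:ode} has a unique solution on $[0,1)$, the limit $X_1$ exists everywhere, $X_1(\cdot,y)$ pushes $\gamma_m$ forward to $\mu^y$, and
\begin{equation}\label{eq:upper}
|X_1(z,y)-X_1(z',y')|\le e^{\Theta}\big(|z-z'|+|y-y'|\big).
\end{equation}
If also $\nabla_x^2W\preceq\beta'\rmI_m$ with $\beta'\ge1$, then for all $t\in[0,1)$,
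\begin{equation}\label{eq:lower}
|X_t(z,y)-X_t(z',y)|\le\sqrt{\beta'}\,|X_1(z,y)-X_1(z',y)|.
\end{equation}
\end{proposition}

The tilted measures $p^y_{t,z}$ are not conditional measures of $\nu$, so $\CP^*(\nu)$ does not bound their Poincar\'e constants directly. We use the following criterion, in which a tilt affects only the one-dimensional hypothesis.

\begin{lemma}[\cite{Helffer,Ledoux}]\label{lem:HL}
Let $\mu(\diff x)=e^{-W(x)}\diff x$ be a probability measure with $W\in C^2(\R^m)$. Suppose that the law of each coordinate given all the others has Poincar\'e constant at most $1/(2\lambda)$, and that $\op{\off(\nabla^2W)}\le\lambda$ everywhere. Then $\CP(\mu)\le1/\lambda$.
\end{lemma}

\subsection{The choice of the partition}
Let the hypotheses of Theorem \ref{thm:main} hold. We call a constant or a modulus \emph{controlled} if it depends only on $(\beta,\kappa,\ell,\kk,C)$. Set $B:=\beta+C\beta^2$.

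Integrating Assumption \ref{as:2} along rays gives
\[
U(x)\ge U(0)+\langle\nabla U(0),x\rangle+\tfrac\kappa2|x|^2-\ell|x|_1 .
\]
Thus $\nu$, its marginals and its conditional measures have Gaussian tails. Since $\nabla^2H$ is bounded, this justifies the differentiations under the integral sign used below.

For $N\subseteq[d]$, the marginal density of $x_N$ is $e^{-U_N}$, where $U_N=\sum_{i\in N}\psi_i+H_N$ and $H_N\in C^2(\R^N)$ satisfies
\begin{equation}\label{eq:marg}
\nabla H_N=\E[\nabla_NH\mid x_N],\qquad
\nabla^2H_N=P_N\big(\E[\nabla^2H\mid x_N]-\Cov(\nabla H,\nabla H\mid x_N)\big)P_N .
\end{equation}
By \eqref{eq:cov-lip}, we have $\op{\nabla^2H_N}\le B$. The other two ingredients are as follows.

\begin{proposition}[Paving of covariances]\label{prop:cov}
Under the hypotheses of Theorem \ref{thm:main}, the set $\mathcal C$ of all matrices $\Cov_\mu(x,\nabla H)$ and $\Cov_\mu(\nabla H,\nabla H)$, where $\mu$ ranges over the conditional measures of $\nu$, is strongly pavable with a controlled modulus.
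\end{proposition}

\begin{proposition}[One-dimensional marginals]\label{prop:1d}
Under the hypotheses of Theorem \ref{thm:main}, there is a controlled $\lambda\in(0,1]$ with the following property. If $e^{-w}$ is the density of one coordinate under a conditional measure of $\nu$, then for all $s\ge0$ and $h\in\R$ the probability measure proportional to $e^{-w(a)-sa^2/2+ha}\diff a$ has Poincar\'e constant at most $1/(2\lambda)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\lambda$ from Proposition \ref{prop:1d}. By Assumption \ref{as:3}, Proposition \ref{prop:cov} and Lemma \ref{lem:algebra}(i), the matrices
\[
\E[\nabla^2H\mid x_N]-\Cov(\nabla H,\nabla H\mid x_N),\qquad N\subseteq[d],\ x_N\in\R^N,
\]
form a strongly pavable set with a controlled modulus. Lemma \ref{lem:algebra}(iii) gives a partition $S_1,\dots,S_k$, with a controlled bound on $k$, such that
\begin{equation}\label{eq:paved}
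\op{\off(P_{S_l}\nabla^2H_N\,P_{S_l})}\le\lambda\quad\text{everywhere, whenever }S_l\subseteq N .
\end{equation}

Fix $l$ and put $N:=S_l\cup S_{<l}$. The law of $x_{S_l}$ given $x_{S_{<l}}=y$ has potential
\[
W(x,y)=\sum_{i\in S_l}\psi_i(x_i)+H_N(x,y).
\]
Under this law, the distribution of $x_i$ given $x_{S_l\setminus\{i\}}$ is the marginal of $x_i$ under the conditional measure of $\nu$ in which $x_{N\setminus\{i\}}$ is fixed. Passing to $p^y_{t,z}$ multiplies it by a factor $e^{-sa^2/2+ha}$ with $s\ge0$, and leaves the off-diagonal part of the Hessian unchanged. Hence Proposition \ref{prop:1d}, \eqref{eq:paved} and Lemma \ref{lem:HL} give $\CP(p^y_{t,z})\le1/\lambda$.

Proposition \ref{prop:flow} therefore applies to each $X^{(l)}$ with the same controlled $\Theta$. The blocks $z_{S_l}$ are independent under $\gamma_d$, so $T$ pushes $\gamma_d$ forward to $\nu$.

Let $\xi:=T(z)-T(z')$ and $a_l:=|z-z'|+|\xi_{S_1\cup\dots\cup S_l}|$. By \eqref{eq:upper}, $a_l\le(1+e^\Theta)a_{l-1}$. Thus $\Lip(T)\le L:=(1+e^\Theta)^k$.

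Suppose that $\nabla^2U\preceq\beta'\rmI_d$. Then $\nabla^2_xW\preceq\beta'\rmI$ by \eqref{eq:marg}. Using \eqref{eq:lower} at $t=0$ and then \eqref{eq:upper}, we get
\[
|z_{S_l}-z'_{S_l}|\le\sqrt{\beta'}\big(|\xi_{S_l}|+e^\Theta|\xi_{S_{<l}}|\big).
\]
Hence $|z-z'|\le\sqrt{k\beta'}\,(1+e^\Theta)|\xi|\le L\sqrt{\beta'}\,|\xi|$. The range of $T$ is therefore closed. It has full $\nu$-measure, so it is all of $\R^d$.
\end{proof}

\section{Applications}

\subsection{Dimension-free inequalities}
Theorem \ref{thm:main} turns the uniform Poincar\'e inequality into every Gaussian inequality that is stable under Lipschitz maps. We list four. Items (iii) and (iv) use the map itself, and not only the log-Sobolev inequality that it implies.

\begin{theorem}\label{thm:appl}
Let the hypotheses of Theorem \ref{thm:main} hold, and let $L$ be the constant given there.
\begin{itemize}
\item[(i)] Let $\Psi$, $\Psi''$ and $-1/\Psi''$ be convex on an interval $\mathcal I$. For smooth bounded $\zeta:\R^d\to\mathcal I$,
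\[
\E_\nu\Psi(\zeta)-\Psi(\E_\nu\zeta)\le\frac{L^2}2\,\E_\nu\big[\Psi''(\zeta)|\nabla\zeta|^2\big].
\]
\item[(ii)] Let $\Phi$ be the standard normal distribution function. For a Borel set $K$ and its closed $r$-neighborhood $K_r$, we have $\nu(K_r)\ge\Phi\big(\Phi^{-1}(\nu(K))+r/L\big)$.
\item[(iii)] Let $F$ be a $C^1$ Lipschitz map from $\R^d$ to a finite-dimensional normed space, and let $\varphi\ge0$ be convex on that space. For independent $X\sim\nu$ and $Z\sim\gamma_d$,
\[
\E\,\varphi\big(F(X)-\E F(X)\big)\le\E\,\varphi\Big(\frac{\pi L}{2}\sum_{i=1}^dZ_i\,\partial_iF(X)\Big).
\]
\item[(iv)] The eigenvalues $\lambda_j(\nu)$ of $-\Delta+\langle\nabla U,\nabla\rangle$, in increasing order, satisfy $\lambda_j(\nu)\ge\lambda_j(\gamma_d)/L^2$ for all $j$. If $\nabla^2U\preceq\beta'\rmI_d$ with $\beta'\ge1$, then also $\lambda_j(\nu)\le\beta'L^2\lambda_j(\gamma_d)$.
\end{itemize}
\end{theorem}

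\subsection{Translation-invariant interactions}
Let $A_{ij}=a(i-j)$ be a symmetric convolution operator that is bounded on $\ell^2(\mathbb Z^D)$. Let $\psi\in C^2(\R)$ satisfy $\psi''(r)\to+\infty$ as $|r|\to\infty$. For a finite set $\Lambda\subset\mathbb Z^D$ and a finitely supported boundary condition $y$, set
\[
\nu_\Lambda^y(\diff x)\propto\exp\Big(-\sum_{i\in\Lambda}\psi(x_i)-\frac12\sum_{i,j\in\Lambda}A_{ij}x_ix_j-\sum_{i\in\Lambda,\,j\notin\Lambda}A_{ij}x_iy_j\Big)\diff x .
\]

\begin{corollary}\label{cor:lattice}
For every such $A$ and $\psi$, properties (i)--(iv) of Theorem \ref{thm:equiv} are equivalent for the family $\mathcal F=\{\nu^y_\Lambda\}$.
\end{corollary}

The Fourier transform of $a$ may be any bounded, real, even, measurable function, so $a$ need not be summable. When $a$ has infinite range, boundary values may generate arbitrary linear fields in $\Lambda$. The four properties are then uniform in the external field as well.

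\section{Conclusion}
Under Assumptions \ref{as:1}--\ref{as:3}, a Poincar\'e inequality for all conditional measures is equivalent to Lipschitz transport onto all of them. The maps consist of boundedly many conditional F\"ollmer flows, while a single flow can fail by an exponential factor. Three questions are not settled here. The first is whether Assumption \ref{as:3} can be dropped; the Sherrington--Kirkpatrick interaction is the natural test case. The second is the true dependence of $L$ on $\CP^*(\nu)$, since our bound iterates the paving modulus and is very large. The third is whether the partition can be found efficiently.

\appendix

\section{Proof of Proposition \ref{prop:flow}}

Put $s:=t^2/(1-t^2)$, so that $1+s=1/(1-t^2)$, and write $p:=p^y_{t,z}$. Differentiating under the integral sign gives
\begin{equation}\label{eq:jac}
\nabla_zV=t(1+s)\big[(1+s)\Cov_p(x,x)-\rmI_m\big],\qquad
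\nabla_yV=-(1+s)\Cov_p(x,\nabla_yG).
\end{equation}
The potential of $p$ has Hessian at least $(s-B)\rmI_m$. By the hypothesis and the Bakry--\'Emery criterion \cite{BGL},
\[
\CP(p)\le c(s):=\frac1{\max\{\lambda,s-B\}} .
\]
Since $1+s\le\max\{\lambda,s-B\}+1+B$, we have
\[
(1+s)c(s)-1\le(1+B)c(s)\le(1+B)/\lambda .
\]
Together with \eqref{eq:jac} and \eqref{eq:cov-lip}, this yields
\[
-(1+s)\rmI_m\preceq\nabla_zV\preceq(1+B)(1+s)c(s)\,\rmI_m\preceq\Theta\,\rmI_m,\qquad
\op{\nabla_yV}\le B(1+s)c(s)\le\Theta .
\]
Thus $V$ is continuous, and it is globally Lipschitz in $z$ on each interval $[0,t_0]$ with $t_0<1$. So \eqref{eq:ode} has a unique solution on $[0,1)$. The distance $\delta(t):=|X_t(z,y)-X_t(z',y')|$ satisfies
\[
\tfrac12(\delta^2)'\le\Theta\,\delta\,(\delta+|y-y'|).
\]
Gr\"onwall's inequality gives \eqref{eq:upper} with $X_t$ in place of $X_1$, for all $t<1$.

Fix $y$. Let $Y\sim\mu^y$ and $Z\sim\gamma_m$ be independent, and put $Y_t:=tY+\sqrt{1-t^2}\,Z$. Then $p^y_{t,z}$ is the law of $Y$ given $Y_t=z$, and $V(t,z,y)=\E[\dot Y_t\mid Y_t=z]$. Hence the law of $Y_t$ solves the continuity equation with velocity $V$. By \cite[Proposition 8.1.8]{AGS}, $X_t(Z,y)$ has the law of $Y_t$. Consequently,
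\[
\E\int_0^1|V(t,X_t(Z,y),y)|\,\diff t\le\int_0^1\E|\dot Y_t|\,\diff t\le\E|Y|+\E|Z|<\infty .
\]
So $X_1(z,y)$ exists for almost every $z$. By the uniform Lipschitz bound, it exists for every $z$. It satisfies \eqref{eq:upper}, and $X_1(Z,y)\sim\mu^y$.

Suppose that $\nabla_x^2W\preceq\beta'\rmI_m$. The Cram\'er--Rao inequality bounds the covariance from below by the inverse of the mean Hessian of the potential. It gives $\Cov_p(x,x)\succeq(\beta'+s)^{-1}\rmI_m$. By \eqref{eq:jac},
\[
\nabla_zV\succeq\frac{t(1-\beta')}{\beta'(1-t^2)+t^2}\,\rmI_m .
\]
The scalar factor is nonpositive, and its integral over $[0,1]$ is $-\frac12\log\beta'$. Gr\"onwall's inequality on $[t,1)$ gives \eqref{eq:lower}. \qed

\section{Proof of Proposition \ref{prop:examples}}

\subsection{Strongly pavable sets}

\begin{lemma}\label{lem:algebra}
Let $\mathcal M$ and $\mathcal M'$ be strongly pavable with moduli $\kk$ and $\kk'$. Suppose that their elements have operator norm at most $b$, where $b\ge1$.
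\begin{itemize}
\item[(i)] The closed convex hull of $\mathcal M$, the set $c\mathcal M$ for $c\in\R$, and $\mathcal M+\mathcal M'$ are strongly pavable, with moduli depending only on $\kk$, $\kk'$ and $c$.
\item[(ii)] The set $\{M'M:M'\in\mathcal M',\,M\in\mathcal M\}$ is strongly pavable, with a modulus depending only on $\kk$, $\kk'$ and $b$.
\item[(iii)] For $\eps\in(0,1]$, there is a partition of $[d]$ into at most $3\kk(\eps/2)^2$ classes such that $\op{\off(P_SMP_S)}\le\eps$ for all $M\in\mathcal M$ and all classes $S$.
\item[(iv)] For $\eps\in(0,1]$ and nonempty $I\subseteq[d]$, there is a set $N\supseteq I$ with $|N|\le|I|\big(1+\kk(\eps/\sqrt{|I|})\big)$ such that $\op{P_{N^c}MP_I}\le\eps$ for all $M\in\mathcal M$.
\end{itemize}
\end{lemma}

\begin{proof}
Note first that the inequality in Definition \ref{def:pav} persists when the partition is refined.

(i) For fixed $(E,\mathcal S,\eps)$, the matrices that admit some $\widetilde M$ form the sum of a linear subspace and a compact convex set. This sum is closed and convex. For multiples, rescale $\eps$. For sums, work at accuracy $\eps/2$, and take the union of the patterns and the common refinement of the partitions.

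(ii) Fix $\eps$. Take $(E,\mathcal S)$ for $\mathcal M$ at accuracy $\eps_1:=\eps/(2b)$, and let $k:=\kk(\eps_1)$. Then take $(E',\mathcal S')$ for $\mathcal M'$ at accuracy $\eps_2:=\eps/(2k(b+1))$, and let $k':=\kk'(\eps_2)$.

By K\H{o}nig's edge-coloring theorem, $E$ is a disjoint union of sets $E_1,\dots,E_k$ of the form $E_r=\{(\pi_r(j),j)\}$, where each $\pi_r$ is a partially defined injection. Label each $j\in[d]$ by its class in $\mathcal S$ and by the classes in $\mathcal S'$ of $\pi_1(j),\dots,\pi_k(j)$. Use an arbitrary class where $\pi_r(j)$ is undefined. The labels define a partition into at most $k(k')^k$ classes.

Let $S$ be one of these classes, with labels $S_1',\dots,S_k'\in\mathcal S'$. Write $\widetilde M=\sum_r\widetilde M_r$ with $\widetilde M_r$ supported in $E_r$. The entries of $\widetilde M$ are at most $b+1$ in absolute value, so $\op{\widetilde M_r}\le b+1$. By construction, $\widetilde M_rP_S=P_{S'_r}\widetilde M_rP_S$. Therefore
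\begin{align*}
\op{(M'M-\widetilde M'\widetilde M)P_S}
&\le\op{M'(M-\widetilde M)P_S}+\sum_{r=1}^k\op{(M'-\widetilde M')P_{S'_r}}\op{\widetilde M_r}\\
&\le b\eps_1+k(b+1)\eps_2=\eps .
\end{align*}
The matrix $\widetilde M'\widetilde M$ is supported in the composition of $E'$ and $E$, which is a pattern of degree $kk'$.

(iii) Take $(E,\mathcal S)$ at accuracy $\eps/2$, and let $k:=\kk(\eps/2)$. Join distinct $i$ and $j$ if $(i,j)$ or $(j,i)$ lies in $E$. This graph has degree at most $2k$, so it has a proper coloring with $2k+1$ colors. Refine $\mathcal S$ by the colors. On each new class $S$, the matrix $P_S\widetilde MP_S$ is diagonal. Hence
\[
\op{\off(P_SMP_S)}=\op{\off(P_S(M-\widetilde M)P_S)}\le2\op{(M-\widetilde M)P_S}\le\eps .
\]

(iv) Take $E$ at accuracy $\eps/\sqrt{|I|}$. Let $N$ consist of $I$ and all $i$ such that $(i,j)\in E$ for some $j\in I$. Then $P_{N^c}\widetilde MP_I=0$. So $P_{N^c}MP_I$ has at most $|I|$ nonzero columns, each of length at most $\eps/\sqrt{|I|}$.
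\end{proof}

\subsection{The Marcus--Spielman--Srivastava theorem}
Corollary 1.5 of \cite{MSS} states the following. If $\sum_ju_ju_j^*=\rmI$ and $|u_j|^2\le\delta$ for all $j$, then for each $r\in\mathbb N$ the indices can be partitioned into $r$ classes $S$ such that $\op{\sum_{j\in S}u_ju_j^*}\le(r^{-1/2}+\delta^{1/2})^2$.

\begin{lemma}[\cite{MSS}]\label{lem:mss}
Let $\op{M}\le b$, and let all columns of $M$ have length at most $\eta$. For each $r\in\mathbb N$, there is a partition of $[d]$ into at most $r$ classes $S$ with $\op{MP_S}\le b/\sqrt r+\eta$.
\end{lemma}

\begin{proof}
The columns $u_j$ of $M/b$ satisfy $\sum_ju_ju_j^\top\preceq\rmI_d$. Add vectors of length at most $\eta/b$ to make the sum equal to $\rmI_d$. Apply the result above, and discard the added vectors.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Fix $\eps\in(0,1]$.

(i) Let $\delta:=\eps^2/(4\beta)$ and $E:=\{(i,j):J_{ij}>\delta\}$. Each row and column of $E$ has at most $\beta/\delta$ elements. Let $J'$ be $J$ with the entries in $E$ set to zero. Then $\op{J'}\le\beta$, and the columns of $J'$ have length at most $\sqrt{\beta\delta}=\eps/2$. Lemma \ref{lem:mss} gives a partition into at most $\lceil4\beta^2/\eps^2\rceil$ classes with $\op{J'P_S}\le\eps$. For $M=\nabla^2H(x)$, let $\widetilde M$ be the restriction of $M$ to $E$. The entries of $M-\widetilde M$ are bounded in absolute value by those of $J'$. Hence $\op{(M-\widetilde M)P_S}\le\eps$.

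(ii) Choose $\delta$ with $\omega(\delta)\le\eps/2$. Let $E:=\{(i,j):|A_{ij}|>\delta\}$, and let $\widetilde A$ be the restriction of $A$ to $E$. The rows and columns of $A$ have length at most $\beta$. So each row and column of $E$ has at most $\beta^2/\delta^2$ elements, and the absolute row and column sums of $\widetilde A$ are at most $\beta^2/\delta$. Thus $\op{A-\widetilde A}\le b:=\beta+\beta^2/\delta$, and the columns of $A-\widetilde A$ have length at most $\eps/2$. Apply Lemma \ref{lem:mss} with $r=\lceil4b^2/\eps^2\rceil$.

(iii) The argument for (ii) does not use symmetry, so $\{A\}$ and $\{A^\top\}$ are strongly pavable. The diagonal contractions are strongly pavable with modulus $1$. Since $\nabla^2H=A^\top DA$ for a diagonal contraction $D$, the claim follows from Lemma \ref{lem:algebra}(ii).
\end{proof}

\section{Proof of Propositions \ref{prop:cov} and \ref{prop:1d}}

\subsection{Proof of Proposition \ref{prop:cov}}
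Let $\mu=\nu^y_\Lambda$. On the affine subspace $\{x_{\Lambda^c}=y\}$, consider the Langevin diffusion
\[
\diff Y_t=-P_\Lambda\nabla U(Y_t)\,\diff t+\sqrt2\,P_\Lambda\,\diff B_t,
\]
where $B_t$ is a standard Brownian motion. The drift is $C^1$ and one-sided Lipschitz, and the noise is additive. So solutions are global and depend in a $C^1$ way on the initial point. The transition semigroup $Q_t$ is the symmetric semigroup of the Dirichlet form $\E_\mu|\nabla_\Lambda f|^2$; see \cite{Royer,BGL}. For Lipschitz $f$ and $g$ and for $\tau>0$, we thus have
\begin{equation}\label{eq:split}
\Cov_\mu(f,g)=\int_0^\tau\E_\mu\langle\nabla_\Lambda Q_tf,\nabla_\Lambda g\rangle\,\diff t+\Cov_\mu(Q_\tau f,g).
\end{equation}
By the Poincar\'e inequality, the last term is at most $Ce^{-\tau/C}\Lip(f)\Lip(g)$ in absolute value.

Put $M_t:=\nabla^2H(Y_t)$ and $D_t:=\mathrm{diag}\big(\psi_i''((Y_t)_i)\big)\succeq0$. The derivative $Z_t$ of $Y_t$ with respect to the initial point solves
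\[
\dot Z_t=-(D_t+P_\Lambda M_t)Z_t,\qquad Z_0=P_\Lambda .
\]
The matrices $R_{t,r}:=P_\Lambda\exp(-\int_r^tD_u\,\diff u)$ are diagonal contractions. Iterating Duhamel's formula gives
\begin{equation}\label{eq:dyson}
Z_t=\sum_{m\ge0}(-1)^m\int_{0<t_1<\dots<t_m<t}R_{t,t_m}M_{t_m}R_{t_m,t_{m-1}}\cdots M_{t_1}R_{t_1,0}\,\diff t_1\cdots\diff t_m .
\end{equation}
In particular $\op{Z_t}\le e^{\beta t}$, so $Q_tf$ can be differentiated under the expectation when $f$ is $C^1$ and Lipschitz.

Let $F(x)=x$ or $F=\nabla H$. Apply \eqref{eq:split} to $f=\langle u,F\rangle$ and $g=\langle v,\nabla H\rangle$ for unit vectors $u$ and $v$. With $Y_0\sim\mu$, we obtain
\begin{equation}\label{eq:rep}
\Big\|\Cov_\mu(F,\nabla H)-\int_0^\tau\E\big[\nabla F(Y_t)\,Z_t\,M_0\big]\diff t\Big\|_{\mathrm{op}}\le C\beta^2e^{-\tau/C}.
\end{equation}

Let $\mathcal G$ consist of all Hessians of $H$ and all diagonal contractions. It is strongly pavable with modulus $\kk+1$. Let $\mathcal G_m$ be the closed convex hull of all products of $2m+3$ elements of $\mathcal G$. These sets do not depend on $\mu$. By \eqref{eq:dyson}, the integral in \eqref{eq:rep} equals
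\[
\sum_{m\ge0}c_mG_m,\qquad c_m:=\frac{(-1)^m\tau^{m+1}}{(m+1)!},\qquad G_m\in\mathcal G_m,\qquad\op{G_m}\le\beta^{m+2}.
\]

Given $\eps\in(0,1]$, choose $\tau$ so that $C\beta^2e^{-\tau/C}\le\eps/4$. Then choose $m_0$ so that $\sum_{m>m_0}|c_m|\beta^{m+2}\le\eps/4$. Both choices depend only on $\eps$, $\beta$ and $C$. Every element of $\mathcal C$ is now within $\eps/2$ of the set $\sum_{m\le m_0}c_m\mathcal G_m$. By Lemma \ref{lem:algebra}(i) and (ii), this set is strongly pavable with a modulus that depends only on $\eps$, $\beta$, $C$ and $\kk$. Its pattern and partition at accuracy $\eps/2$ serve for $\mathcal C$ at accuracy $\eps$. \qed

\subsection{Proof of Proposition \ref{prop:1d}}
The hypotheses pass to conditional measures, so it suffices to treat $w=U_{\{i\}}$. We show that $w$ is convex at infinity with controlled constants. The $\ell^1$ error in Assumption \ref{as:2} is harmless on a bounded set of coordinates, so we first reduce to such a set.

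\emph{Step 1: localization.} Let $\eta:=\min\{1,\kappa/(8B)\}$ and $m(a):=\E[x\mid x_i=a]$. For $j\ne i$,
\[
m_j'(a)=-\Cov(x_j,\partial_iH\mid x_i=a).
\]
Up to sign, these numbers are entries of the $i$th column of a matrix in $\mathcal C$. Proposition \ref{prop:cov} and Lemma \ref{lem:algebra}(iv) give a set $I\ni i$, with a controlled bound on its size, such that
\begin{equation}\label{eq:mean}
|P_{I^c}(m(b)-m(a))|\le\eta|b-a|,\qquad\forall a,b\in\R .
\end{equation}
Applying Lemma \ref{lem:algebra}(iv) to the Hessians of $H$, we find a set $N\supseteq I$ and a controlled $n\ge|N|$ such that
\begin{equation}\label{eq:NI}
\op{P_{N^c}\nabla^2H\,P_I}\le\eta\quad\text{everywhere}.
\end{equation}

\emph{Step 2: the marginal on $N$.} Let $x,x'\in\R^N$ and $z:=x'-x$. Write $\E_x$ for expectation over $\xi\sim\nu^x_{N^c}$, and put $g(\xi):=\langle\nabla H(x',\xi),z\rangle$. By \eqref{eq:marg},
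\[
\langle\nabla U_N(x')-\nabla U_N(x),z\rangle=\E_x\langle\nabla U(x',\xi)-\nabla U(x,\xi),z\rangle+(\E_{x'}g-\E_xg).
\]
By Assumption \ref{as:2}, the first term is at least $\kappa|z|^2-\ell\sqrt n\,|z|$. By \eqref{eq:NI}, $\Lip(g)\le\eta|z|+\beta|P_{I^c}z|$. The derivative of $r\mapsto\E_{x+rz}\,g$ is minus the covariance of $g$ and $\langle\nabla H,z\rangle$ under $\nu_{N^c}^{x+rz}$. So \eqref{eq:cov-lip} gives
\[
|\E_{x'}g-\E_xg|\le C\beta|z|\,\Lip(g)\le\frac\kappa8|z|^2+B|z|\,|P_{I^c}z| .
\]
Now use
\[
\ell\sqrt n\,|z|\le\frac\kappa8|z|^2+\frac{2\ell^2n}\kappa,\qquad
B|z|\,|P_{I^c}z|\le\frac\kappa4|z|^2+\frac{B^2}\kappa|P_{I^c}z|^2 .
\]
We arrive at
\begin{equation}\label{eq:UN}
\langle\nabla U_N(x')-\nabla U_N(x),z\rangle\ge\frac\kappa2|z|^2-\frac{B^2}\kappa|P_{I^c}z|^2-\frac{2\ell^2n}\kappa .
\end{equation}

\emph{Step 3: the marginal on $\{i\}$.} Let $a<b$. Let $x$ and $x'$ be independent, with the laws of $x_N$ given $x_i=a$ and given $x_i=b$ respectively. We take expectations in \eqref{eq:UN}.

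On the left, coordinate $i$ contributes $(w'(b)-w'(a))(b-a)$. For $j\in N\setminus\{i\}$, integration by parts gives
\[
\E\,\partial_jU_N(x)=0,\qquad\E\big[x_j\,\partial_jU_N(x)\big]=1,
\]
and likewise for $x'$. These integrals converge by monotone convergence, because $x_j(\psi_j'(x_j)-\psi_j'(0))\ge0$, $\nabla H_N$ grows linearly, and the tails are Gaussian. So each such $j$ contributes exactly $2$.

On the right, $|z|\ge b-a$. By \eqref{eq:mean} and the Poincar\'e inequality for coordinate functions,
\[
\E|P_{I^c}z|^2\le\eta^2(b-a)^2+2nC .
\]
Since $B^2\eta^2/\kappa\le\kappa/64$, we conclude that
\[
(w'(b)-w'(a))(b-a)\ge\frac\kappa4(b-a)^2-C_1,\qquad C_1:=2n\Big(1+\frac{B^2C+\ell^2}{\kappa}\Big).
\]
We use this when $b-a\ge1$, and we use $w''\ge-B$ when $b-a<1$. With $C_2:=C_1+B+\kappa$, it follows that
\begin{equation}\label{eq:w}
w'(b)-w'(a)\ge\frac\kappa4(b-a)-C_2,\qquad\forall a\le b .
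\end{equation}

\emph{Step 4: the Poincar\'e inequality for tilts.} Let $q(a):=w'(a)-\kappa a/4$ and $q^*(a):=\sup_{a'\le a}q(a')$. The function $q^*$ is nondecreasing, and $-C_2\le q-q^*\le0$ by \eqref{eq:w}. Hence $w=w_1+w_2$, where $w_1$ is $\frac\kappa4$-strongly convex and $w_2'=q-q^*$.

Put $\rho:=8C_2/\kappa$ and $\bar w_2(a):=\rho^{-1}\int_a^{a+\rho}w_2$. Then $\bar w_2''\ge-\kappa/8$ and $|\bar w_2-w_2|\le C_2\rho$. So $w$ differs from a $\frac\kappa8$-strongly convex function by at most $8C_2^2/\kappa$. The same is true of $w(a)+sa^2/2-ha$. The Bakry--\'Emery criterion and the Holley--Stroock principle \cite{BGL} bound the Poincar\'e constant by $\frac8\kappa\exp(16C_2^2/\kappa)$, which is controlled. \qed

\section{Proof of Theorems \ref{thm:equiv}, \ref{thm:single} and \ref{thm:appl}}

\subsection{Proof of Theorem \ref{thm:equiv} and Corollary \ref{cor:lattice}}
Theorem \ref{thm:main}, applied to each conditional measure, gives (i)$\Rightarrow$(iii). The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i)$\Rightarrow$(iv) are classical. The next lemma gives (iv)$\Rightarrow$(i).

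\begin{lemma}
Let Assumptions \ref{as:1} and \ref{as:2} hold, with $H$ a pair interaction. Suppose that all conditional measures satisfy the Poincar\'e inequality for additive functions with constant $\chi$. Then $\CP^*(\nu)\le\chi e^{\pi\beta\chi}$.
\end{lemma}

\begin{proof}
It suffices to bound $\CP(\nu)$. Let $f\in C_c^\infty(\R^d)$ be nonzero. Set $\mathcal E:=\E_\nu|\nabla f|^2$ and $f_S:=\E[f\mid x_S]$. Then
\[
\nabla f_S=\E[\nabla_Sf\mid x_S]-\Cov(\nabla_SH,f\mid x_S).
\]
For a unit vector $u\in\R^S$ and fixed $x_S$, the function $\langle u,\nabla H\rangle$ is additive and $\beta$-Lipschitz in $x_{S^c}$. Its conditional variance is thus at most $\chi\beta^2$. Therefore
\begin{equation}\label{eq:fS}
|\nabla f_S|\le\big|\E[\nabla_Sf\mid x_S]\big|+\beta\sqrt{\chi\Var(f\mid x_S)} .
\end{equation}
In particular, $f_S$ is Lipschitz.

Let $S$ contain each index independently with probability $p$, independently of $x\sim\nu$. Put $v(p):=\E\,\Var(f\mid x_S)$. This polynomial is positive on $[0,1)$, with $v(0)=\Var_\nu(f)$ and $v(1)=0$. Differentiating in $p$ gives
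\[
-(1-p)v'(p)=\E\sum_{i\notin S}\Var(f_{S\cup\{i\}}\mid x_S)=\E\,\Cov\Big(f,\sum_{i\notin S}f_{S\cup\{i\}}\ \Big|\ x_S\Big).
\]
The last sum is additive in $x_{S^c}$. By the Cauchy--Schwarz inequality and the hypothesis, the right side is at most
\[
\Big(\chi v\,\E\sum_{i\notin S}(\partial_if_{S\cup\{i\}})^2\Big)^{1/2}=\Big(\chi v\,\frac{1-p}p\,\E|\nabla f_S|^2\Big)^{1/2}.
\]
By \eqref{eq:fS}, $(\E|\nabla f_S|^2)^{1/2}\le\sqrt{p\mathcal E}+\beta\sqrt{\chi v}$. Hence
\[
-\frac{\diff}{\diff p}\sqrt v\le\frac{\sqrt{\chi\mathcal E}}{2\sqrt{1-p}}+\frac{\beta\chi}{2\sqrt{p(1-p)}}\sqrt v .
\]
Gr\"onwall's inequality, run backward from $p=1$, gives $\sqrt{v(0)}\le e^{\pi\beta\chi/2}\sqrt{\chi\mathcal E}$.
\end{proof}

For Corollary \ref{cor:lattice}, note that $a\in\ell^2(\mathbb Z^D)$, because $a$ is a column of $A$. So all finite principal submatrices of $A$ have the common tail
\[
\omega(\delta):=\Big(\sum_{j:\,|a(j)|\le\delta}a(j)^2\Big)^{1/2},
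\]
which tends to $0$ by dominated convergence. Choose $c\ge0$ with $\psi''\ge-c$. Set $\psi_i(r):=\psi(r)+cr^2/2$ and $H(x):=\frac12\langle(A-c\rmI)x,x\rangle$, up to a normalizing constant. By \eqref{eq:superquad}, Proposition \ref{prop:examples}(ii) and Lemma \ref{lem:algebra}(i), the measures $\nu^0_\Lambda$ satisfy Assumptions \ref{as:1}--\ref{as:3} with common parameters. Their conditional measures are exactly the measures $\nu_\Lambda^y$. \qed

\subsection{Proof of Theorem \ref{thm:single}}
Fix a smooth odd function $\theta\not\equiv0$, supported in $[-1,1]$, with $|\theta|\le1$ and $a\theta(a)\ge0$ for all $a$. For $u\in[1,3]$ and $\xi\sim N(0,1/u)$, let
\[
K_u(h):=\log\E e^{h\theta(\xi)}=\log\E\cosh(h\theta(\xi))\le|h| .
\]
Set $c_0:=\frac13\min_{u\in[1,3]}K_u(1)>0$ and $b:=1/(2c_0)$. Choose $\kappa\in(0,1]$ with $2be^{4b}\sqrt\kappa\le1/2$, and define
\[
\nu_d(\diff x)\propto\exp\Big(-\frac\kappa2|x|^2+\frac b{2d}\Big(\sum_{i=1}^d\theta(x_i)\Big)^2\Big)\diff x .
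\]

\emph{The hypotheses.} Take $\psi_i(a)=\kappa a^2/2$. Then
\[
|\partial_iH|\le b\|\theta'\|_\infty,\qquad
|\partial_i\partial_jH|\le\frac bd\|\theta'\|_\infty^2+b\|\theta''\|_\infty\mathbf 1_{\{i=j\}} .
\]
So Assumptions \ref{as:1}--\ref{as:3} and the bound $\nabla^2U\preceq\beta'\rmI_d$ hold uniformly in $d$.

Given the other coordinates, $x_i$ has density proportional to $\exp(h\theta+\frac b{2d}\theta^2)$ with respect to $N(0,1/\kappa)$, where $h=\frac bd\sum_{j\ne i}\theta(x_j)$. The exponent lies in $[-2b,2b]$. Hence this law has Poincar\'e constant at most $e^{4b}/\kappa$, and under it $\E|\theta|\le e^{4b}\sqrt\kappa$. Its derivative in $h$ has total variation $\frac12\E|\theta-\E\theta|\le\E|\theta|$. Changing one coordinate $x_j$ changes $h$ by at most $2b/d$. So it changes the law of $x_i$ by at most $1/(2d)$ in total variation.

Thus the Dobrushin matrix of every conditional measure $\mu$ has spectral radius $r\le1/2$. Wu's theorem \cite[Theorem 2.1]{Wu} states that in this situation
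\[
(1-r)\Var_\mu(f)\le\sum_i\E_\mu\Var\big(f\mid (x_j)_{j\ne i}\big).
\]
It follows that $\CP^*(\nu_d)\le2e^{4b}/\kappa$.

\emph{The flow.} Since $H$ is bounded, Proposition \ref{prop:flow} applies to $\nu_d$ with some $\lambda$ that depends on $d$. By symmetry, $X_t(0)=0$. Let $s=t^2/(1-t^2)$. Then $p_{t,0}\propto e^{-s|x|^2/2}\nu_d$. By exchangeability, $(1,\dots,1)$ is an eigenvector of its covariance matrix, with eigenvalue
\[
\sigma^2(s):=\frac1d\,\E_{p_{t,0}}\Big(\sum_ix_i\Big)^2 .
\]
Let $t_*$ be the time at which $s=2$. By \eqref{eq:jac} and $\diff s=2t(1+s)^2\diff t$,
\begin{equation}\label{eq:blow}
\op{\nabla X_{t_*}(0)}\ge\exp\Big(\frac12\int_0^2\Big(\sigma^2(s)-\frac1{1+s}\Big)\diff s\Big).
\end{equation}

Let $s\in[1,2]$ and $u:=\kappa+s\in[1,3]$. The Hubbard--Stratonovich identity gives $p_{t,0}=\int\pi_{u,h}^{\otimes d}\,\rho_u(\diff h)$, where
\[
\pi_{u,h}\propto e^{h\theta}N(0,1/u),\qquad
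\rho_u(\diff h)\propto e^{d\phi_u(h)}\diff h,\qquad
\phi_u(h):=K_u(h)-\frac{h^2}{2b}.
\]
We have $\phi_u(1)\ge2c_0$, and $\phi_u$ is Lipschitz near $1$ uniformly in $u$. On the other hand, $\phi_u(h)\le c_0$ for $|h|\le c_0$, and $\phi_u(h)\le|h|-h^2/(2b)\le0$ for $|h|\ge2b$. Hence $\rho_u(c_0\le|h|\le2b)\ge1/2$ for all large $d$, uniformly in $u$.

The mean of $\pi_{u,h}$ is $\E[\xi\sinh(h\theta(\xi))]/\E\cosh(h\theta(\xi))$. It is continuous in $(u,h)$ and nonzero for $h\ne0$. So its absolute value is at least some $c_1>0$ when $u\in[1,3]$ and $c_0\le|h|\le2b$. Therefore $\sigma^2(s)\ge c_1^2d/2$ on $[1,2]$. By \eqref{eq:lower} and \eqref{eq:blow},
\[
\Lip(X_1)\ge\frac{\Lip(X_{t_*})}{\sqrt{\beta'}}\ge\frac{e^{c_1^2d/4}}{\sqrt{3\beta'}} ,
\]
which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:appl}}
Item (i) is the Gaussian $\Psi$-Sobolev inequality \cite{Chafai} applied to $\zeta\circ T$, as in \cite{Dai}. Item (ii) follows from Gaussian isoperimetry, since $T^{-1}(K_r)$ contains the $(r/L)$-neighborhood of $T^{-1}(K)$.

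For (iii), let $Z',Z\sim\gamma_d$ be independent. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier}, applied to the Lipschitz map $F\circ T$, bounds the left side by
\[
\E\,\varphi\Big(\frac\pi2\,\nabla F(T(Z'))\,\nabla T(Z')Z\Big).
\]
Given $Z'$, the vector $\nabla T(Z')Z$ is a centered Gaussian with covariance at most $L^2\rmI_d$. Adding an independent centered Gaussian gives it the law of $LZ$, and Jensen's inequality concludes.

Item (iv) is the contraction principle of \cite{Milman}: an $L$-Lipschitz map pushing $\mu$ forward to $\mu'$ gives $\lambda_j(\mu')\ge\lambda_j(\mu)/L^2$. We apply it to $T$ and to $T^{-1}$. \qed

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.

\bibitem{ALO} N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. \emph{FOCS}, 2020.

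\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BBD} R. Bauerschmidt, T. Bodineau and B. Dagallier. Stochastic dynamics and the Polchinski equation: an introduction. \emph{Probab. Surv.} 21, 2024.

\bibitem{BP} G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.

\bibitem{Caffarelli} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem{Chafai} D. Chafa\"{\i}. Entropies, convexity, and functional inequalities. \emph{J. Math. Kyoto Univ.} 44, 2004.

\bibitem{Chang} J. Chang, Z. Ding, Y. Jiao, R. Li and J. Z. Yang. Deep conditional distribution learning via conditional F\"ollmer flow. arXiv:2402.01460, 2024.

\bibitem{CLV} Z. Chen, K. Liu and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{STOC}, 2021.

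\bibitem{CE} G. Conforti and K. Eichinger. A coupling approach to Lipschitz transport maps. arXiv:2502.01353, 2025.

\bibitem{Dai} Y. Dai, Y. Gao, J. Huang, Y. Jiao, L. Kang and J. Liu. Lipschitz transport maps via the F\"ollmer flow. arXiv:2309.03490, 2023.

\bibitem{EFHR} A. van Enter, R. Fern\'andez, F. den Hollander and F. Redig. Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures. \emph{Comm. Math. Phys.} 226, 2002.

\bibitem{FMS} M. Fathi, D. Mikulincer and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. \emph{Calc. Var. Partial Differential Equations} 63, 2024.

\bibitem{Guth} F. Guth, E. Lempereur, J. Bruna and S. Mallat. Conditionally strongly log-concave generative models. \emph{ICML}, 2023.

\bibitem{Gwozdz} M. Gw\'o\'zd\'z. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052, 2026.

\bibitem{Helffer} B. Helffer. Remarks on decay of correlations and Witten Laplacians III. Application to logarithmic Sobolev inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 1999.

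\bibitem{HM} C. Henderson and G. Menz. Equivalence of a mixing condition and the LSI in spin systems with infinite range interaction. \emph{Stochastic Process. Appl.} 126, 2016.

\bibitem{KM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 2012.

\bibitem{Ledoux} M. Ledoux. Logarithmic Sobolev inequalities for unbounded spin systems revisited. \emph{S\'eminaire de Probabilit\'es XXXV}, Lecture Notes in Math. 1755, Springer, 2001.

\bibitem{MSS} A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.

\bibitem{MO} F. Martinelli and E. Olivieri. Some remarks on pathologies of renormalization-group transformations for the Ising model. \emph{J. Stat. Phys.} 72, 1993.

\bibitem{MS} D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2327, Springer, 2023.

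\bibitem{Milman} E. Milman. Spectral estimates, contractions and hypercontractivity. \emph{J. Spectr. Theory} 8, 2018.

\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.

\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

\bibitem{Royer} G. Royer. \emph{An Initiation to Logarithmic Sobolev Inequalities}. American Mathematical Society, 2007.

\bibitem{Shenfeld} Y. Shenfeld. Exact renormalization groups and transportation of measures. arXiv:2205.01642, 2022.

\bibitem{Steph} A. St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

\bibitem{SZ} D. Stroock and B. Zegarli\'nski. The equivalence of the logarithmic Sobolev inequality and the Dobrushin--Shlosman mixing condition. \emph{Comm. Math. Phys.} 144, 1992.

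\bibitem{Wu} L. Wu. Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Ann. Probab.} 34, 2006.

\bibitem{Yoshida} N. Yoshida. The equivalence of the log-Sobolev inequality and a mixing condition for unbounded spin systems on the lattice. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 2001.

\end{thebibliography}

\end{document}
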